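\documentclass[3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ones}{\mathbf{1}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\fl}{\mathbf{w}}
\newcommand{\Gp}{\mathcal{G}_p}
\newcommand{\MM}{\mathfrak{M}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Convergence Theorem\\ for Recurrent Averaging Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a recurrent averaging inequality (RAI), each agent may move to any value that does not exceed a weighted average of its own and its neighbors' values. Proskurnikov, Calafiore and Cao proved that all solutions converge, possibly to $-\infty$, if the self-weights and all non-zero weights are uniformly positive and the interactions are reciprocal. The limits agree on each strong component of the graph of persistent interactions. We give a short, self-contained proof of this theorem, including its version with bounded delays in the neighbors' values. The estimates along solutions on which the original proof rests are replaced by three elementary inequalities for indicator vectors. The proof also shows that the residuals of bounded components are summable. With a mass balance in place of the three inequalities, the same scheme gives these conclusions, still with bounded delays, assuming only uniformly positive self-weights and approximate reciprocity.
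\end{abstract}

\begin{keyword}
Consensus \sep averaging inequality \sep products of stochastic matrices \sep delay
\end{keyword}
\end{frontmatter}

\section{Introduction}

A group of agents can coordinate without a supervisor if each of them repeatedly replaces its value by a weighted mean of the values it observes. This rule of \emph{iterative averaging} originates in the opinion formation models of \citet{French} and \citet{DeGroot}. With time-varying weights, it reads
\begin{equation}\label{eq.avg}
x(k+1)=W(k)x(k),\quad k=0,1,\ldots,
\end{equation}
where $x(k)\in\mathbb R^n$ and the matrices $W(k)=(w_{ij}(k))$ are row-stochastic. Its behavior is determined by the backward products
\[
\Phi(t,s)=W(t-1)\cdots W(s),\quad t\ge s,
\]
the empty product being the identity matrix.

\subsection{Systems of recurrent averaging inequalities}

In many algorithms built on~\eqref{eq.avg}, such as constrained consensus, the distances from the agents to a target obey only the \emph{recurrent averaging inequality} (RAI)
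\begin{equation}\label{eq.rai}
x(k+1)\le W(k)x(k),\quad k=0,1,\ldots
\end{equation}
The theory of RAIs was developed by \citet{PCC}, cited below as PCC. Its main result (PCC, Theorem~3) says that self-influence, uniformly positive non-zero weights and reciprocity force every solution of~\eqref{eq.rai} to converge.

PCC point out that convergence of $\Phi(t,s)$ to a rank-one matrix does not imply convergence in~\eqref{eq.rai}. They therefore set matrix products aside and estimate the maxima of a solution over groups of agents.

\subsection{Contribution and paper organization}

We show that matrix products give a quick proof once one asks for a lower bound on their entries. Let $M(k)=\max_ix_i(k)$, which decreases to a limit $M_*$. If all entries of some product $\Phi(t,s)$ are at least $\rho$, then
\[
M_*\le\rho\,x_i(s)+(1-\rho)M(s).
\]
If $\rho>0$ does not depend on $s$, this gives $x_i(s)\to M_*$. Under the assumptions of PCC, such a bound is obtained in a few lines on each strong component of the graph of persistent interactions, by applying $W(k)$ to indicator vectors.

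The same scheme removes the need for a second technique when the off-diagonal weights may be arbitrarily small. Theorem~\ref{thm.gen} assumes only self-influence and approximate reciprocity, and allows bounded delays. It contains the cut-balance criterion that PCC prove separately, without delays, as their Theorem~5.

Section~\ref{sec.prelim} fixes the notation, and Section~\ref{sec.known} describes earlier proofs and the ideas we take from them. The results are stated in Section~\ref{sec.main}, applied in Section~\ref{sec.appl} and proved in Section~\ref{sec.proofs}. Section~\ref{sec.concl} concludes.

\section{Preliminaries and notation}\label{sec.prelim}

We write $[a:b]$ for the set of integers $k$ with $a\le k\le b$, which may be empty. The vector of ones is $\ones$, the indicator vector of a set $I$ is $\ones_I$, and $\uv_i=\ones_{\{i\}}$. Vector inequalities are entrywise.

There is an \emph{arc} from $j$ to $i$ at instant $k$ if $w_{ij}(k)>0$. A \emph{cut} $(I,J)$ is a partition of $[1:n]$ into two non-empty sets. The number of arcs and the \emph{flow} from $J$ to $I$ in a time window are
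\begin{align*}
a_{I,J}(k_0:k_1)&=\bigl|\{(i,j,k)\in I\times J\times[k_0:k_1]:w_{ij}(k)>0\}\bigr|,\\
\fl_{I,J}(k_0:k_1)&=\sum_{k=k_0}^{k_1}\fl_{I,J}(k),\qquad \fl_{I,J}(k)=\sum_{i\in I,\,j\in J}w_{ij}(k).
\end{align*}
The \emph{persistent graph} $\Gp$ has the nodes $[1:n]$ and an arc from $j$ to $i$ whenever $\sum_kw_{ij}(k)=\infty$. A strong (strongly connected) component of a graph is \emph{isolated} if no arc enters or leaves it.

We also consider the delayed RAI
\begin{equation}\label{eq.rai-d}
x_i(k+1)\le\sum_{j=1}^nw_{ij}(k)\,x_j(k-d_{ij}(k)),\quad i\in[1:n],\ k\ge0.
\end{equation}
Throughout, $d_{ij}(k)\in[0:d]$ for a fixed integer $d$, and $d_{ii}(k)=0$. Solutions are real sequences defined for $k\ge-d$. The case $d=0$ is~\eqref{eq.rai}. The \emph{residual} $\Delta_i(k)\ge0$ is the right-hand side of~\eqref{eq.rai-d} minus the left-hand side.

\begin{definition}
An RAI is \emph{convergent} if, for every solution, all limits $\bar x_i=\lim_kx_i(k)\in[-\infty,\infty)$ exist. It \emph{establishes consensus} if, in addition, $\bar x_1=\ldots=\bar x_n$ for every solution.
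\end{definition}

An average does not exceed the largest of its terms. Hence $M(k)=\max_ix_i(k)$ is non-increasing along a solution of~\eqref{eq.rai}, and has a limit $M_*\ge-\infty$. For the same reason, solutions of~\eqref{eq.rai-d} are bounded above.

\section{Known results on averaging algorithms and inequalities}\label{sec.known}

None of the results recalled in this section is used in our proofs.

\subsection{Classical averaging algorithms}

Convergence of~\eqref{eq.avg} under self-influence and bidirectional interactions with uniformly positive weights is classical \citep{Moreau,Blondel,Lorenz}. Two weaker forms of reciprocity are the \emph{uniform cut-balance} \citep{HT,TN} and its non-instantaneous version \citep{Xia}. They require, with $L=0$ and with a fixed $L\ge0$ respectively, that
\begin{equation}\label{eq.cut}
\fl_{I,J}(k:k+L)\le C\,\fl_{J,I}(k:k+L)\quad\text{for all cuts and all }k\ge 0.
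\end{equation}

In the bidirectional case, \citet{Lorenz} bounded the positive entries of $\Phi(t,s)$ away from zero. \citet{TN} did so for cut-balanced matrices with self-influence and uniformly positive weights, by following the support and the least positive entry of a column. Our Lemma~\ref{lem.count} adapts this idea to the reciprocity condition of PCC. From \citet{TN} we also take the device of moving summable weights to the diagonal.

\citet{PFT} introduced approximate reciprocity, our Assumption~\ref{ass.approx}. They showed that, under self-influence, it is equivalent to the existence of uniformly positive probability vectors with $\pi(k)^\top=\pi(k+1)^\top W(k)$. Sequences obeying this recursion are the absolute probability sequences of \citet{Kolmogorov}. Their proof uses an induction involving substochastic matrices. For $d=0$, our Lemma~\ref{lem.mass} is a variant of their sufficiency result, with a direct proof and an explicit constant.

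\subsection{Averaging inequalities}

The case of repeatedly strongly connected graphs is due to \citet{PC17}. The only proof of the general theorem known to us is the original one. It derives exponential estimates for the maximum of a solution over a group of agents (PCC, Proposition~4 and Lemmas~9 and~10). These are iterated in Corollary~4 there, and the proof ends with an argument by contradiction. The necessity of strong connectivity is obtained from a further construction (PCC, Lemma~6) and an external result.

Our proof shares two steps with theirs: the splitting into strong components, and the enlargement of a group when the first arc leaves it. It needs neither the flows, nor the exponential estimates, nor the separate lemma on necessity.

For cut-balanced weights that are not uniformly positive, PCC (Section~6.6) use a different method, based on sorting the opinions. Later, \citet{PC20} treated delayed differential inequalities under a pairwise form of reciprocity. They bound the column sums of the evolution matrix from below by two nested inductions, and then run an induction over the sorted opinions.

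\section{Main results: convergence of RAIs}\label{sec.main}

\subsection{Convergence under reciprocal interactions}

The following three assumptions are those of PCC. We may use the same $\eta\in(0,1]$ in the first two.

\begin{assum}[Self-influence]\label{ass.self}
$w_{ii}(k)\ge\eta$ for all $i$ and $k$.
\end{assum}

\begin{assum}[Uniform positivity]\label{ass.pos}
Every non-zero weight $w_{ij}(k)$ is at least $\eta$.
\end{assum}

\begin{assum}[Reciprocity]\label{ass.rec}
For some integers $\MM\ge1$ and $T\ge0$, every cut and every window satisfy
\[
a_{I,J}(k_0:k_1)\ge\MM\ \Longrightarrow\ a_{J,I}(k_0:k_1+T)\ge1.
\]
\end{assum}

\begin{remark}
We count an arc once for each instant at which it is present. So do the proofs in PCC, which use $\fl_{I,J}\le a_{I,J}$ and $a_{J,I}(k:\infty)=\infty$, although their Definition~3 is displayed as a count of distinct pairs. With distinct pairs, Assumption~\ref{ass.rec} would be void for $\MM>n^2$ and the theorem would fail. Indeed, for the constant matrix with rows $(1,0)$ and $(\frac12,\frac12)$, there is a solution in which $x_1\equiv1$ and $x_2$ alternates between $0$ and $\frac12$.
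\end{remark}

Put $N=\MM+T$. We use Assumption~\ref{ass.rec} only through the following consequence:
\begin{equation}\label{eq.star}
\text{in a window where no arc leaves $I$, arcs enter $I$ at fewer than $N$ instants.}
\end{equation}
To see this, note that $a_{J,I}(k_0:k_1)=0$ implies $a_{I,J}(k_0:k_1-T)<\MM$, and that at most $T$ instants of the window remain.

\begin{theorem}\label{thm.main}
Under Assumptions~\ref{ass.self}--\ref{ass.rec}, the following statements hold for the RAI~\eqref{eq.rai} and for the delayed RAI~\eqref{eq.rai-d}:
\begin{enumerate}
\item the RAI is convergent;
\item $\bar x_i=\bar x_j$ if $i$ and $j$ lie in the same strong component of $\Gp$;
\item if $\bar x_i$ is finite, then $\sum_k\Delta_i(k)<\infty$, and in particular $\Delta_i(k)\to0$;
\item the RAI establishes consensus if and only if $\Gp$ is strongly connected.
\end{enumerate}
\end{theorem}

This is Theorem~3 of PCC together with its extension to delays in their Theorem~4. Those theorems assert only $\Delta_i(k)\to0$ in statement~3. The supplement on constant weights and delays in their Theorem~4 is covered by Remark~\ref{rem.static}.

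\subsection{Releasing Assumption~\ref{ass.pos}}

When weights can be arbitrarily small, reciprocity is measured by flows.

\begin{assum}[Approximate reciprocity]\label{ass.approx}
For some constants $B,C\ge0$, every cut and every window satisfy
\[
\fl_{I,J}(k_0:k_1)\le C\,\fl_{J,I}(k_0:k_1)+B.
\]
\end{assum}

\begin{theorem}\label{thm.gen}
Under Assumptions~\ref{ass.self} and~\ref{ass.approx}, statements 1--4 of Theorem~\ref{thm.main} hold for both~\eqref{eq.rai} and~\eqref{eq.rai-d}.
\end{theorem}

Condition~\eqref{eq.cut} implies Assumption~\ref{ass.approx} with $B=nL$: split the window into blocks of $L+1$ instants, leaving at most $L$ instants over. Thus Theorem~\ref{thm.gen} contains Theorem~5 of PCC, which is the case $L=d=0$.

Assumptions~\ref{ass.pos} and~\ref{ass.rec} also imply Assumption~\ref{ass.approx}. If arcs leave $I$ at $m$ instants of a window, then $\fl_{J,I}\ge\eta m$ on this window, whereas $\fl_{I,J}\le nN(m+1)$ by~\eqref{eq.star}. We prove Theorem~\ref{thm.main} separately because its proof is shorter.

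\subsection{Consensus and matrix products: discussion}

Both theorems are proved by bounding the entries of the products from below. For consensus in~\eqref{eq.rai}, such a bound is also necessary.

\begin{proposition}\label{prop.iff}
For arbitrary stochastic matrices $W(k)$, the RAI~\eqref{eq.rai} establishes consensus if and only if there is $\rho>0$ such that, for every sufficiently large $s$, some product $\Phi(t,s)$ has all entries at least $\rho$.
\end{proposition}

\section{Applications}\label{sec.appl}

PCC apply RAIs to substochastic delay systems and to opinion dynamics with signed weights. Their argument, combined with summability of the residuals, covers time-varying systems that have both features.

\begin{corollary}
Let Assumptions~\ref{ass.self} and~\ref{ass.approx} hold, let $\Gp$ be strongly connected, and let $|g_{ij}(k)|\le w_{ij}(k)$ for all $i,j,k$. For every solution of
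\[
\xi_i(k+1)=\sum_{j=1}^ng_{ij}(k)\,\xi_j(k-d_{ij}(k)),
\]
the moduli $|\xi_i(k)|$ have a common finite limit $c$. If $\sum_{i,j,k}(w_{ij}(k)-|g_{ij}(k)|)=\infty$, then $c=0$.
\end{corollary}

\begin{proof}
The moduli $x_i=|\xi_i|$ form a non-negative solution of~\eqref{eq.rai-d}, and
\[
\Delta_i(k)\ge\sum_j(w_{ij}(k)-|g_{ij}(k)|)\,x_j(k-d_{ij}(k)).
\]
By Theorem~\ref{thm.gen}, the common limit exists and the residuals are summable. If $c>0$, the series in the statement must therefore converge.
\end{proof}

\section{Proofs of the technical results}\label{sec.proofs}

\subsection{Preliminary results}

For an index $i$ and a constant $\rho>0$, consider the following property of the $i$th column of the products:
\begin{equation}\label{eq.P}
\text{for every $s\ge0$ there is $t\ge s$ such that}\quad\Phi(t,s)\,\uv_i\ge\rho\ones.
\end{equation}
Since $W(t)\ones=\ones$, the inequality then holds for all larger $t$ as well.

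\begin{lemma}\label{lem.col}
If stochastic matrices $W(k)$ satisfy~\eqref{eq.P}, then $x_i(k)\to M_*$ for every solution of~\eqref{eq.rai}. If $M_*$ is finite, then $\rho\sum_k\Delta_i(k)\le M(0)-M_*$.
\end{lemma}

\begin{proof}
Since $x_i(k)\le M(k)$, we may assume that $M_*$ is finite. We have $x(t)\le\Phi(t,s)x(s)$. For large $t$, each entry on the right is an average that gives weight at least $\rho$ to $x_i(s)$. Hence
\[
M_*\le M(t)\le\rho\,x_i(s)+(1-\rho)M(s),
\]
and letting $s\to\infty$ proves the first claim. Next,
\[
x(t)=\Phi(t,0)x(0)-\sum_{k<t}\Phi(t,k+1)\Delta(k).
\]
For any fixed $m$ and large $t$, this gives $M_*\le M(0)-\rho\sum_{k\le m}\Delta_i(k)$.
\end{proof}

\begin{lemma}\label{lem.count}
If Assumptions~\ref{ass.self}--\ref{ass.rec} hold and $\Gp$ is strongly connected, then~\eqref{eq.P} holds for every $i$ with $\rho=\eta^{(n-1)N}$.
\end{lemma}

\begin{proof}
Let $(I,J)$ be a cut. The $l$th entry of $W(k)\ones_I$ is the total weight that agent $l$ gives to $I$. Therefore
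\begin{subequations}
\begin{align}
W(k)\ones_I&\ge\eta\ones_I&&\text{at every instant,}\label{eq.a}\\
W(k)\ones_I&\ge\ones_I&&\text{if no arc enters $I$,}\label{eq.b}\\
W(k)\ones_I&\ge\eta\ones_{I\cup\{j\}}&&\text{if an arc goes from $I$ to $j\in J$.}\label{eq.c}
\end{align}
\end{subequations}
As $\Gp$ is strongly connected, there is a first instant $k\ge s$ at which an arc goes from $I$ to some $j\in J$. By~\eqref{eq.star}, we can use~\eqref{eq.b} at all but at most $N-1$ instants of $[s:k-1]$. Using~\eqref{eq.a} at those and~\eqref{eq.c} at $k$, we get
\[
\Phi(k+1,s)\ones_I\ge\eta^N\ones_{I\cup\{j\}}.
\]
Start from $I=\{i\}$ and apply this inequality $n-1$ times in succession.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}\label{sec.proof-main}

\textbf{Step 1 (splitting).} Take a persistent arc from $j$ to $i$, and let $I\ni i$ be the set of nodes reachable from $i$ in $\Gp$. No persistent arc leaves $I$. By Assumption~\ref{ass.pos}, only persistent arcs occur from some instant $k_*$ on. So, by~\eqref{eq.star}, no persistent arc enters $I$, and $j\in I$. Thus all strong components of $\Gp$ are isolated.

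For $k\ge k_*$, the RAI therefore splits into independent RAIs, one for each component $K$. Each of them satisfies Assumptions~\ref{ass.self}--\ref{ass.rec}, because the arcs crossing its cut $(I,K\setminus I)$ are exactly those crossing $(I,I^c)$.

\medskip
\textbf{Step 2 (no delays).} Apply Lemmas~\ref{lem.count} and~\ref{lem.col} to each component, with $k_*$ as the initial time. This proves statements 1--3 and the ``if'' part of statement~4. If there is a component $K\ne[1:n]$, set $x(k)=\ones$ for $k<k_*$ and $x(k)=\ones_K$ for $k\ge k_*$. This is a solution that does not reach consensus. The theorem is proved for~\eqref{eq.rai}.

\medskip
\textbf{Step 3 (delays).} Step~1 and the solution just constructed remain valid for~\eqref{eq.rai-d}, so let $\Gp$ be strongly connected. As usual (cf.\ PCC, Section~6.5), stack the past values: $y_{(i,m)}(k)=x_i(k-m)$ for $m\in[0:d]$. Then $y(k+1)\le\hat W(k)y(k)$ for a stochastic matrix $\hat W(k)$. Its row $(i,0)$ has the entries $w_{ij}(k)$ in the columns $(j,d_{ij}(k))$, and the residual in this row is $\Delta_i(k)$. Its row $(i,m)$ with $m\ge1$ has a single $1$, in column $(i,m-1)$.

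Let $\hat\Phi$ denote the products of these matrices, and let $\hat\ones_I$ be the indicator of $I\times[0:d]$. Then
\begin{gather}
\bigl(\hat W(k)\hat\ones_I\bigr)_{(l,m)}=
\begin{cases}(W(k)\ones_I)_l,&m=0,\\(\ones_I)_l,&m\ge1,\end{cases}\label{eq.lift}\\
\hat\Phi(k+d,k)\,\uv_{(i,0)}\ge\eta^d\,\hat\ones_{\{i\}}.\label{eq.fill}
\end{gather}
Here~\eqref{eq.fill} holds because each multiplication keeps at least the fraction $\eta$ of the entry $(i,0)$, as $d_{ii}=0$, and copies the entry $(i,m-1)$ to $(i,m)$.

By~\eqref{eq.lift}, the inequalities~\eqref{eq.a} and~\eqref{eq.b} hold for $\hat W(k)$ and $\hat\ones_I$. In the situation of~\eqref{eq.c}, formulas~\eqref{eq.lift} and~\eqref{eq.fill} give $\hat\Phi(k+d+1,k)\hat\ones_I\ge\eta^{d+1}\hat\ones_{I\cup\{j\}}$. Starting with~\eqref{eq.fill}, the proof of Lemma~\ref{lem.count} now yields~\eqref{eq.P} for every column $(i,0)$ of $\hat\Phi$, with $\rho=\eta^{(n-1)N+nd}$. Lemma~\ref{lem.col}, applied to $y$, finishes the proof.\qed

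\subsection{Proof of Theorem~\ref{thm.gen}}

Without Assumption~\ref{ass.pos}, the inequality~\eqref{eq.c} is lost, and many small contributions have to be added up. To do this we follow a row of the product instead of a column. A row is a probability vector, and the mass it gives to a group is unchanged by interactions inside that group.

We keep the notation of Step~3. Formulas~\eqref{eq.lift} and~\eqref{eq.fill} require only Assumption~\ref{ass.self}.

\begin{lemma}\label{lem.mass}
Let Assumptions~\ref{ass.self} and~\ref{ass.approx} hold and let $\Gp$ be strongly connected. Put $F=(C+1)n+B$ and $\theta=\eta^de^{-F/\eta}$. Then~\eqref{eq.P} holds for every column $(i,0)$ of $\hat\Phi$, with $\rho=\eta^d\theta^{n-1}$.
\end{lemma}

\begin{proof}
Fix one of the finitely many row indices. For $k\le t$, let $\pi(k)^\top$ be that row of $\hat\Phi(t,k)$, so that $\pi(k)^\top=\pi(k+1)^\top\hat W(k)$. Put $p_I(k)=\pi(k)^\top\hat\ones_I$ and $q_i(k)=\pi_{(i,0)}(k)$. For any cut $(I,J)$, and as long as no time argument exceeds $t$, formulas~\eqref{eq.lift} and~\eqref{eq.fill} give
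\begin{gather}
p_I(k)=p_I(k+1)+\sum_{i\in I,\,j\in J}\bigl[q_j(k+1)w_{ji}(k)-q_i(k+1)w_{ij}(k)\bigr],\label{eq.bal}\\
p_I(k)\ge\eta\,p_I(k+1),\qquad q_i(k)\ge\eta^dp_{\{i\}}(k+d).\label{eq.lazy}
\end{gather}
We claim that, for every non-empty $I$ and every $s$, one has $p_I(s)\ge\theta^{n-|I|}$ for all large $t$. By~\eqref{eq.lazy}, the case $|I|=1$ proves the lemma.

For $I=[1:n]$ we have $p_I\equiv1$. Proceeding by downward induction on $|I|$, fix a cut $(I,J)$ and an instant $s$, and put $\delta=\theta^{n-|I|-1}$. Write
\[
b_k=\fl_{J,I}(k),\qquad c_k=\fl_{J,I}(k)+\fl_{I,J}(k).
\]
As $\Gp$ is strongly connected, there is a first $s'\ge s$ with $b_s+\ldots+b_{s'}\ge1$. This sum is at most $1+|J|\le n$, so Assumption~\ref{ass.approx} gives $c_s+\ldots+c_{s'}\le F$.

Take $t$ so large that the induction hypothesis applies to all the sets $I\cup\{j\}$, $j\in J$, at all instants up to $s'+1+d$. For $k\in[s:s']$ and $j\in J$, it follows from~\eqref{eq.lazy} that
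\[
q_j(k+1)\ge\eta^d\bigl(\delta-p_I(k+1+d)\bigr)\ge\eta^d\delta-p_I(k+1).
\]
For $i\in I$ we have $q_i(k+1)\le p_I(k+1)$. Substituting both bounds into~\eqref{eq.bal} and using~\eqref{eq.lazy} again, we obtain
\[
p_I(k+1)+\eta^d\delta\,b_k\le p_I(k)+c_k\,p_I(k+1)\le e^{c_k/\eta}p_I(k).
\]
Thus $h(k)=p_I(k)+\eta^d\delta\sum_{l=s}^{k-1}b_l$ satisfies $h(k+1)\le e^{c_k/\eta}h(k)$, whence
\[
\eta^d\delta\le h(s'+1)\le e^{F/\eta}h(s)=e^{F/\eta}p_I(s).
\]
This is the claim $p_I(s)\ge\theta\delta$.
\end{proof}

If $\Gp$ is strongly connected, Theorem~\ref{thm.gen} follows from Lemmas~\ref{lem.mass} and~\ref{lem.col}. Suppose that it is not. By Assumption~\ref{ass.approx}, a set that no persistent arc leaves is entered by none. As in Step~1 above, all strong components of $\Gp$ are therefore isolated.

Fix a component $K$. The sequence
\[
r(k)=\sum_{l\ge\max(k,0)}\bigl(\fl_{K,K^c}(l)+\fl_{K^c,K}(l)\bigr)
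\]
is finite and decreases to zero. For $i\in K$ we have $\sum_{j\notin K}w_{ij}(k)\le r(k)-r(k+1)$. Hence $\ones_K+r(k)\ones$ solves~\eqref{eq.rai-d} without reaching consensus, which completes statement~4.

To prove statements 1--3, restrict $W(k)$ to $K$ and add the missing weight of each row to its diagonal entry. The resulting stochastic matrices $\tilde W(k)$ have a strongly connected persistent graph. They satisfy Assumption~\ref{ass.self}, and Assumption~\ref{ass.approx} with $B+Cr(0)$ in place of $B$.

Let $x$ solve~\eqref{eq.rai-d}. After subtracting a constant we may assume $x\le0$, so that $u_i=e^{x_i}\in(0,1]$. Put $v_i=u_i+r$. For $i\in K$, the properties of $r$ and the convexity of the exponential give
\begin{align*}
\sum_{j\in K}\tilde w_{ij}(k)\,v_j(k-d_{ij}(k))
&\ge\sum_{j=1}^nw_{ij}(k)\,u_j(k-d_{ij}(k))+r(k+1)\\
&\ge e^{x_i(k+1)+\Delta_i(k)}+r(k+1)\\
&\ge v_i(k+1)+u_i(k+1)\Delta_i(k).
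\end{align*}
So $(v_i)_{i\in K}$ is a positive solution of the delayed RAI with the matrices $\tilde W(k)$. By the strongly connected case, its components have a common limit $c\ge0$, and $\sum_ku_i(k+1)\Delta_i(k)<\infty$. Therefore $x_i(k)\to\log c\in[-\infty,0]$ for all $i\in K$. If this limit is finite, then $u_i(k)\to c>0$ and $\sum_k\Delta_i(k)<\infty$.\qed

\subsection{Proof of Proposition~\ref{prop.iff}}

Sufficiency is Lemma~\ref{lem.col} with a shifted initial time. Conversely, let~\eqref{eq.rai} establish consensus. The sequence equal to $\ones$ for $k<s$ and to $\Phi(k,s)\uv_i$ for $k\ge s$ is a bounded solution. Hence $\Phi(t,s)\to\ones\pi(s)^\top$ as $t\to\infty$, where the probability vectors $\pi(s)$ satisfy $\pi(s)^\top=\pi(s+1)^\top W(s)$. It suffices to show that $\liminf_s\pi_i(s)>0$ for every $i$.

If this fails for some $i$, choose $0<s_1<s_2<\ldots$ with $\sum_m\pi_i(s_m)\le1$. Consider the solution with $x(0)=0$ whose residual is $\uv_i$ at the instants $s_m-1$ and zero otherwise. It satisfies
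\[
M(k)\ge\pi(k)^\top x(k)=-\sum_{m:\,s_m\le k}\pi_i(s_m)\ge-1.
\]
Its consensus value is thus finite, which forces $\Delta(k)\to0$. This contradicts the choice of the residual.\qed

\begin{remark}\label{rem.static}
Lemma~\ref{lem.col} also handles constant matrices $W$ that violate Assumption~\ref{ass.self}. If $W$ is primitive, some power of it is positive, and~\eqref{eq.P} holds. Suppose instead that the delays are constant, the graph of $W$ is strongly connected, and $w_{ll}>0$ for one node $l$. Moving from rows to columns along positive entries of $\hat W$, one can get from any index to $(l,0)$, wait there for any number of steps, and continue to $(i,0)$. So column $(i,0)$ of some power of $\hat W$ is positive, and~\eqref{eq.P} holds for it. Applied to each isolated component, these observations give the sufficiency part of Theorem~2 of PCC and the last statement of their Theorem~4.
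\end{remark}

\section{Conclusions and Perspectives}\label{sec.concl}

An undelayed RAI establishes consensus exactly when every agent, from every sufficiently late instant, eventually acquires a fixed share of influence over all agents. Under the assumptions of PCC, this share is bounded below on each strong component of the persistent graph by a direct count, which proves their convergence theorem. Under self-influence and approximate reciprocity, a mass balance does the same job. Both arguments allow bounded delays and give summable residuals for the components with finite limits.

We have not tried to optimize the constants, and have treated only discrete time. The balance identity~\eqref{eq.bal} has a differential counterpart, and it would be of interest to see whether it also shortens the continuous-time theory of \citet{PC20}.

\end{document}
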